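# ON THE LARGEST ADDITIVE EXTENSION OF THE MOSCO-COMPACTNESS THEOREM FOR EQUI-LOWER SEMICONTINUOUS CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the Mosco-compactness of weakly equi-lsc. sequences can be extended if closure under addition is to be kept. The functions are nonnegative, convex and lsc. on a separable Banach space, and Mosco convergence has its usual sequential meaning. Among the classes of Mosco-compact sequences that are closed under addition and contain the weakly equi-lsc. ones, there is a largest, and it is described by a midpoint inequality. For every sequence outside this class we construct least-squares penalties whose addition produces a noncompact sequence. For quadratic forms the class reduces, up to subsequences, to the sequentially weakly equi-lsc. and the asymptotically compact sequences. We also characterize stability under decreasing and under constant perturbations, and we apply the results to two families of integral functionals.

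## Introduction

A sequence of functions on a separable Banach space always has a subsequence that epi-converges in the norm topology (cf. [6]). It need not have a Mosco convergent subsequence, and it is Mosco convergence that leads to strong convergence of the solutions of convex problems (cf. [1], [12]). In [4], Bagh proved that weakly equi-lower semicontinuous families are Mosco-compact, building on the work of Dolecki, Salinetti and Wets [7]. A second sufficient condition is asymptotic compactness, used for quadratic forms by Mosco [13] and by Kuwae and Shioya [10]. For nonnegative functions each condition is preserved by addition, so it can be checked one term at a time. Mosco-compactness itself is not preserved by addition. The classical theorems on the convergence of sums, such as those of [11] and [2], impose a qualification condition that relates the two summands.

We ask for the weakest hypothesis that can replace weak equi-lower semicontinuity in the compactness theorem of [4] and still be preserved by addition. For sequences of nonnegative lsc. convex functions on a separable Banach space, such a hypothesis exists. It requires that

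$$\limsup_k f_{n_k}(x+\tfrac12 w_k)\le \lim_k f_{n_k}(x+w_k)$$

whenever the right side is finite and $w_k$ tends to zero weakly while staying away from zero in norm. We call this *radial equi-lower semicontinuity*. The main step is a construction which shows that nothing weaker will do. If the inequality fails, then for a suitable injective compact operator $T$, a point $x$ and weights $\lambda_n\uparrow\infty$, the sequence $f_n+\lambda_n\|T(\cdot-x)\|^2$ is not Mosco-compact. The added penalties are weakly equi-lsc.

This is proved in Section 2. In Section 3 we show that for powers of seminorms the two known sufficient conditions, taken in sequential form and along subsequences, exhaust the new class. Section 4 treats decreasing and constant perturbations. In the last section we consider barrier integrals, which show that the new class is in general strictly larger than the two known ones, and oscillating Dirichlet integrals.

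Our results concern compactness only. We do not assert that the limit of a sum is the sum of the limits. Nor do we retain the agreement of the Mosco limit with the pointwise limit obtained in [4], since that agreement itself forces equi-lower semicontinuity (cf. [7]).

## 1. Preliminaries

Throughout, $X$ is a real separable Banach space, $B(x,r)$ is a closed ball, $\rightharpoonup$ denotes weak convergence, and $\delta_C$ is the indicator function of $C$. Let $\operatorname{Conv}(X)$ be the set of convex lsc. functions from $X$ to $[0,+\infty]$, the constant $+\infty$ included. Unless we say otherwise, the sequences $(f_n)$ and $(g_n)$ lie in $\operatorname{Conv}(X)$. The words increasing and decreasing are used in the wide sense.

A *minorant* of $f\in\operatorname{Conv}(X)$ is a continuous affine function $\ell\le f$. The function $f$ is the supremum of its minorants. Since $f\ge0$, if $\ell$ is a minorant and $0\le\theta\le1$, then $\theta\ell$ is a minorant.

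The sequence $(f_n)$ *Mosco converges* to $f$ if, for every $x\in X$,

(M1) $f(x)\le\liminf_n f_n(y_n)$ whenever $y_n\rightharpoonup x$;

(M2) $\limsup_n f_n(x_n)\le f(x)$ for some $x_n\to x$.

It is *Mosco-compact* if each of its subsequences has a Mosco convergent subsequence. The limit may be identically $+\infty$. In [4] the lower inequality is formulated with weak neighborhoods, which gives a stronger convergence. Our counterexamples therefore apply to that notion as well, while our positive results concern (M1) and (M2).

As in [4], $(f_n)$ is *weakly equi-lsc.* if for every $x$ and every small $\varepsilon>0$ there is a weak neighborhood $W$ of $x$ such that, for all large $n$,

$$\inf_W f_n\ge\min[f_n(x)-\varepsilon,\ \varepsilon^{-1}].\tag{1.1}$$

Every increasing sequence has this property. Indeed, put $t=\min[\sup_n f_n(x)-\varepsilon,\varepsilon^{-1}]$, choose $m$ with $f_m(x)>t$, and take $W=\{f_m>t\}$.

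We need the following classical results.

**Theorem 1.1.** [6, Theorem 8.5 and Proposition 8.1] *Every sequence of extended real-valued functions on $X$ has a subsequence $(f_{n_k})$ that satisfies (M2) with*

$$f(x)=\sup_{r>0}\ \liminf_k\ \inf_{B(x,r)}f_{n_k}.$$

**Theorem 1.2.** [5] *If $w_k\rightharpoonup0$ and $\inf_k\|w_k\|>0$, then some subsequence, again denoted $(w_k)$, is basic. In particular, there is $\kappa<\infty$ such that every $v$ in its closed linear span has a unique expansion $v=\sum_jt_jw_j$, and*

$$|t_j|\le\kappa\|v\|\quad\text{for all }j.\tag{1.2}$$

Subsequences of a basic sequence are basic and satisfy (1.2) with the same $\kappa$.

**Lemma 1.3.** *Let $f,g\in\operatorname{Conv}(X)$, let $K$ be a nonempty weakly compact convex set, and let $\ell$ be a continuous affine function with $f+g\ge\ell$ on $K$. For every $\eta>0$ there are minorants $\ell'$ of $f$ and $\ell''$ of $g$ such that $\ell'+\ell''\ge\ell-\eta$ on $K$. If $g=0$, we may take $\ell''=0$.*

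**Proof.** The expression $\ell'(u)+\ell''(u)-\ell(u)$ is affine and weakly continuous in $u\in K$. It is affine in the pair $(\ell',\ell'')$, which ranges over a convex set. By the minimax theorem [8],

$$\sup_{\ell',\ell''}\ \min_K(\ell'+\ell''-\ell)=\inf_K(f+g-\ell)\ge0.$$

If $g=0$, then $\ell''\le0$, so it can be replaced by $0$. $\square$

We now fix some terminology. A *probe* for $(f_n)$ is a triple $(n_k,x,w_k)$ such that $n_1<n_2<\cdots$, $x\in X$, $w_k\rightharpoonup0$, and the numbers $f_{n_k}(x+w_k)$ are finite and converge to a finite limit $a$. We call $a$ the *level* of the probe. A probe with $\inf_k\|w_k\|>0$ is an *oscillation*. Passing to a subsequence in $k$ preserves these notions and the level, and we do so without changing notation.

The sequence $(f_n)$ is *sequentially weakly equi-lsc.* if $\limsup_kf_{n_k}(x)\le a$ for every probe. This follows from (1.1) by taking $\varepsilon$ small with $\varepsilon^{-1}>a$.

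The sequence is *asymptotically compact* if it has no oscillation. For reflexive $X$ this is the usual requirement that bounded sequences of bounded energy be relatively norm compact.

**Lemma 1.4.** *A sequence $(f_n)$ of nonnegative functions, convex or not, is Mosco-compact if and only if*

$$\liminf_k\ \inf_{B(x,r)}f_{n_k}\le a\tag{1.3}$$

*for every oscillation $(n_k,x,w_k)$ of level $a$ and every $r>0$.*

**Proof.** Suppose (1.3) fails. If a subsequence of $(f_{n_k})$ had a Mosco limit $f$, then (M1) would give $f(x)\le a$ and (M2) would give $f(x)>a$.

Conversely, suppose (1.3) holds, and apply Theorem 1.1 to a given subsequence. Call the resulting subsequence $(f_n)$ again. It remains to prove (M1). Let $y_n\rightharpoonup x$ with $a=\liminf_nf_n(y_n)<\infty$. Choose $n_k$ such that $(n_k,x,y_{n_k}-x)$ is a probe of level $a$, and such that either $y_{n_k}\to x$ or the probe is an oscillation. Then (1.3) holds for every $r$, trivially in the first case and by assumption in the second. Hence $f(x)\le a$. $\square$

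## 2. The compactness of radially equi-lsc. functions

We say that $(f_n)$ is *radially equi-lsc.* if every oscillation $(n_k,x,w_k)$ of level $a$ satisfies

$$\limsup_kf_{n_k}(x+\tfrac12w_k)\le a.\tag{2.1}$$

We first show that this condition is sufficient for compactness and is preserved by addition.

**Lemma 2.1.** *If $(f_n)$ is radially equi-lsc., then every oscillation of level $a$ satisfies*

$$\limsup_kf_{n_k}(x+2^{-j}w_k)\le a,\qquad j=0,1,2,\dots$$

**Proof.** The case $j=0$ is trivial. Assume the inequality for $j$. Every subsequence then has a further subsequence along which $(n_k,x,2^{-j}w_k)$ is an oscillation of level at most $a$. Along it, (2.1) gives the inequality for $j+1$. Since the first subsequence was arbitrary, the inequality for $j+1$ holds along the whole sequence. $\square$

**Proposition 2.2.**

*(i) Sequentially weakly equi-lsc. sequences and asymptotically compact sequences are radially equi-lsc.*

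*(ii) The sum of two radially equi-lsc. sequences is radially equi-lsc.*

*(iii) Every radially equi-lsc. sequence is Mosco-compact.*

**Proof.** (i) In the first case use $f_{n_k}(x+\frac12w_k)\le\frac12f_{n_k}(x)+\frac12f_{n_k}(x+w_k)$. In the second there is nothing to check.

(ii) Take an oscillation of level $a$ for $(f_n+g_n)$. Both terms are nonnegative. Hence every subsequence has a further subsequence that is an oscillation for $(f_n)$ and for $(g_n)$, with levels whose sum is $a$. Add the two inequalities (2.1).

(iii) Weakly null sequences are bounded. Given an oscillation and $r>0$, choose $j$ with $2^{-j}\sup_k\|w_k\|\le r$. Lemma 2.1 then gives (1.3). $\square$

For the converse, we express a failure of (2.1) in terms of minorants.

**Lemma 2.3.** *Suppose $(f_n)$ is not radially equi-lsc. Then there are an oscillation $(n_k,x,w_k)$ of level $a$, a number $c>a$ and functionals $\varphi_k\in X^*$ such that*

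$$f_{n_k}(x+v)\ge c+\varphi_k(v)\quad\text{for all }v\in X,\qquad|\varphi_k(w_k)|\le2c.\tag{2.2}$$

**Proof.** Take an oscillation that violates (2.1). After passing to a subsequence, there is $c>a\ge0$ with

$$f_{n_k}(x+w_k)<c<f_{n_k}(x+\tfrac12w_k)\quad\text{for all }k.$$

Choose a minorant $m_k$ of $f_{n_k}$ with $m_k(x+\frac12w_k)>c$. Since $m_k(x+w_k)<c$, we have $m_k(x)>c$. Thus $\ell_k=(c/m_k(x))\,m_k$ is a minorant, and it has the form $\ell_k(x+v)=c+\varphi_k(v)$. From $\ell_k(x+\frac12w_k)>0$ and $\ell_k(x+w_k)<c$ we get $-2c<\varphi_k(w_k)<0$. $\square$

The norms of the $\varphi_k$ may grow arbitrarily fast. The penalty constructed below absorbs their unbounded part while costing almost nothing at the points $x+w_k$.

**Proposition 2.4.** *Suppose $(f_n)$ is not radially equi-lsc. Then there are an oscillation $(n_k,x,w_k)$ of level $a$, a number $c>a$, an injective compact linear operator $T:X\to\ell^2$ and positive numbers $\lambda_n\uparrow\infty$ such that the functions*

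$$h_n(u)=f_n(u)+\lambda_n\|T(u-x)\|^2$$

*have the following properties:*

*(i) $h_{n_k}(x+w_k)\to a$;*

*(ii) $\liminf_kh_{n_k}(u_k)\ge c$ for every norm convergent sequence $(u_k)$.*

*In particular, no subsequence of $(h_{n_k})$ Mosco converges.*

**Proof.** Start from Lemma 2.3. By Theorem 1.2 we may assume that $(w_k)$ is basic. Since $w_j\rightharpoonup0$, a further subsequence, chosen recursively, satisfies

$$|\varphi_k(w_j)|\le2^{-j}\quad\text{for }j>k.$$

Let $Z_k$ be the closed linear span of $\{w_j:j\ge k\}$. By uniqueness of expansions, $\bigcap_kZ_k=\{0\}$. For $v=\sum_{j\ge k}t_jw_j\in Z_k$, (1.2) and (2.2) give

$$|\varphi_k(v)|\le C\|v\|,\qquad C=\kappa(2c+1).$$

By the Hahn–Banach theorem we can therefore write

$$\varphi_k=\psi_k+\chi_k,\qquad\|\psi_k\|\le C,\qquad\chi_k=0\text{ on }Z_k.\tag{2.3}$$

Since $X/Z_k$ is separable, there are functionals $\theta_{k,1},\theta_{k,2},\dots$ in the unit ball of $X^*$ whose common kernel is $Z_k$. Define

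$$T_kv=\big(\chi_k(v),\ 2^{-1}\theta_{k,1}(v),\ 2^{-2}\theta_{k,2}(v),\dots\big)\in\ell^2.$$

The operator $T_k$ is compact, its kernel is $Z_k$, and $|\chi_k(v)|\le\|T_kv\|$.

Choose numbers $1=\gamma_1\ge\gamma_2\ge\cdots>0$ with $\gamma_j\|T_j\|\le2^{-j}\gamma_{j-1}$ for $j\ge2$, and put

$$Tv=(\gamma_jT_jv)_{j\ge1}\in\ell^2(\ell^2)\cong\ell^2.$$

Then $T$ is a norm limit of compact operators, and its kernel is $\bigcap_jZ_j=\{0\}$. With $n_0=0$, let

$$\lambda_n=k/\gamma_k^2\quad\text{for }n_{k-1}<n\le n_k.$$

These numbers increase to $+\infty$.

Let $R=\sup_k\|w_k\|$. We have $T_jw_k=0$ for $j\le k$, and $\gamma_j\|T_j\|\le2^{-j}\gamma_k$ for $j>k$. Hence

$$\lambda_{n_k}\|Tw_k\|^2\le kR^2\sum_{j>k}4^{-j}\longrightarrow0,$$

which proves (i).

By (2.2) and (2.3), every $v\in X$ satisfies

$$h_{n_k}(x+v)\ge c+\psi_k(v)+\chi_k(v)+k\,\chi_k(v)^2\ge c-C\|v\|-\frac1{4k}.\tag{2.4}$$

This proves (ii) when $u_k\to x$. If $u_k\to u\ne x$, then $T(u-x)\ne0$, and so $h_{n_k}(u_k)\to+\infty$.

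Finally, a Mosco limit $h$ of a subsequence would satisfy $h(x)\le a$ by (i) and $h(x)\ge c$ by (2.4). $\square$

Call a class of sequences in $\operatorname{Conv}(X)$ *additive* if it is closed under termwise addition. We can now state the main result.

**Theorem 2.5.** *For a sequence $(f_n)$ of nonnegative lsc. convex functions on a separable Banach space $X$, the following are equivalent:*

*(a) $(f_n)$ is radially equi-lsc.*

*(b) $(f_n+g_n)$ is Mosco-compact for every weakly equi-lsc. sequence $(g_n)$ in $\operatorname{Conv}(X)$.*

*(c) $(f_n+g_n)$ is Mosco-compact for every increasing sequence $(g_n)$ in $\operatorname{Conv}(X)$.*

*(d) $(f_n+\lambda_n\|T(\cdot-x)\|^2)$ is Mosco-compact for every $x\in X$, every injective compact linear $T:X\to\ell^2$ and all positive $\lambda_n\uparrow\infty$.*

*Consequently, the radially equi-lsc. sequences form the largest additive class of Mosco-compact sequences in $\operatorname{Conv}(X)$ that contains the weakly equi-lsc. ones.*

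**Proof.** Proposition 2.2 gives (a) $\Rightarrow$ (b). Increasing sequences are weakly equi-lsc., so (b) $\Rightarrow$ (c) $\Rightarrow$ (d). Proposition 2.4 gives (d) $\Rightarrow$ (a).

By Proposition 2.2, the radially equi-lsc. sequences form a class of the stated kind. Every member of any other such class satisfies (b), and hence (a). $\square$

**Remarks.** 1. The failure in Proposition 2.4 is visible at the level of solutions. By (i) and (ii), no sequence with $h_{n_k}(u_k)\le\inf h_{n_k}+o(1)$ has a norm convergent subsequence. This remains true after adding $\mu\|\cdot-x\|^2$ with $0<\mu<(c-a)/R^2$. If $X$ is a Hilbert space, the resulting problems have unique minimizers $u_k$. They are bounded and $T(u_k-x)\to0$. Thus they converge weakly to $x$, but no subsequence converges strongly.

2. If convexity is dropped, the answer is simpler. For nonnegative weakly lsc. functions, $(f_n+g_n)$ is Mosco-compact for every weakly equi-lsc. $(g_n)$ if and only if $\limsup_kf_{n_k}(x)\le a$ for every oscillation. Sufficiency follows from Lemma 1.4, as in Proposition 2.2. For necessity, pass to a subsequence with $\inf_kf_{n_k}(x)>a$. For $n_{k-1}<n\le n_k$, let $g_n$ be the indicator of the weakly compact set $\{x\}\cup\{x+w_j:j\ge k\}$. This sequence is increasing, and $x$ is norm isolated in these sets, so the sum violates (1.3).

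## 3. The case of homogeneous functions

Fix $p\ge1$. Call $f\in\operatorname{Conv}(X)$ *$p$-homogeneous* if $f(0)=0$ and $f(tu)=|t|^pf(u)$ for all $t\ne0$. Closed nonnegative quadratic forms are the main example. The function $f^{1/p}$ is the gauge of the symmetric convex set $\{f\le1\}$, so it is a seminorm with values in $[0,+\infty]$.

**Theorem 3.1.** *A sequence of $p$-homogeneous functions in $\operatorname{Conv}(X)$ satisfies the conditions of Theorem 2.5 if and only if each of its subsequences has a subsequence that is asymptotically compact or sequentially weakly equi-lsc.*

**Proof.** If $(f_n)$ is not radially equi-lsc., there is an oscillation of level $a$ with $\inf_kf_{n_k}(x+\frac12w_k)>a$. No subsequence of $(f_{n_k})$ is then radially equi-lsc. By Proposition 2.2(i), none is of either stated type.

Conversely, let $(f_n)$ be radially equi-lsc., and consider a subsequence, still written $(f_n)$, that has no asymptotically compact subsequence. We show that it is sequentially weakly equi-lsc. Put $N_n=f_n^{1/p}$. If the claim is false, there is a probe $(n_k,x,v_k)$ with

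$$N_{n_k}(x+v_k)\to\alpha,\qquad N_{n_k}(x)\to\rho,\qquad\alpha<\rho\le+\infty.\tag{3.1}$$

We first arrange that this probe is an oscillation. If $\|v_k\|\not\to0$, it suffices to pass to a subsequence. Suppose $\|v_k\|\to0$. Since $(f_{n_k})$ is not asymptotically compact, after passing to a subsequence there is an oscillation $(n_k,z,w_k)$, say of level $b^p$ with $b\ge0$. By (2.1),

$$\limsup_kN_{n_k}(w_k)\le2\limsup_k\big[N_{n_k}(z+w_k)+N_{n_k}(z+\tfrac12w_k)\big]\le4b.$$

Choose $t>0$ with $\alpha+4bt<\rho$, and replace $v_k$ by $v_k+tw_k$. A subsequence of the new triple is an oscillation that satisfies (3.1), with a new value $\alpha<\rho$.

Now let $s=2^{-j}$ with $j\ge1$. We have

$$(1-s)x=(x+sv_k)-s(x+v_k).$$

The triangle inequality and Lemma 2.1 give $(1-s)\rho\le(1+s)\alpha$. Letting $j\to\infty$, we obtain $\rho\le\alpha$, a contradiction. $\square$

**Remark.** The proof shows that, for $p$-homogeneous sequences with no asymptotically compact subsequence, the hypothesis of [4] in its sequential form is necessary and sufficient for condition (b). Without homogeneity this is false, as Theorem 5.1 will show.

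## 4. The case of decreasing and constant perturbations

Decreasing sequences in $\operatorname{Conv}(X)$ also Mosco converge (cf. [1]), although they need not be equi-lsc. We now compare increasing, decreasing and constant perturbations. The criterion uses the two iterated limits of a double sequence, in the spirit of Grothendieck's compactness criterion [9].

Let $(n_k,x,w_k)$ be an oscillation and write $y_k=x+w_k$. A *marking* of it is a sequence of minorants $\ell_k$ of $f_{n_k}$ such that $\inf_k\ell_k(y_k)>-\infty$ and all the limits in

$$L_1=\lim_k\lim_j\ell_k(y_j)=\lim_k\ell_k(x),\qquad L_2=\lim_j\lim_k\ell_k(y_j)$$

exist in $[-\infty,+\infty]$. Their existence can always be arranged by a diagonal extraction. Further extraction does not change $L_1$ or $L_2$.

**Theorem 4.1.** *Let $(f_n)$ be a sequence in $\operatorname{Conv}(X)$. With all perturbations taken in $\operatorname{Conv}(X)$, and with $a$ denoting the level of the oscillation, the following hold.*

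*(i) $(f_n+g_n)$ is Mosco-compact for every increasing $(g_n)$ if and only if $L_1\le a$ for every marked oscillation.*

*(ii) $(f_n+g_n)$ is Mosco-compact for every decreasing $(g_n)$ if and only if $L_2\le a$ for every marked oscillation.*

*(iii) $(f_n+g)$ is Mosco-compact for every $g$ if and only if $\min[L_1,L_2]\le a$ for every marked oscillation.*

**Proof.** (i) We use Theorem 2.5. If $(f_n)$ is not radially equi-lsc., Lemma 2.3 gives, after extraction, a marking with $L_1=c>a$. Conversely, suppose $L_1>a$ and $\ell_k(y_k)\ge-M$ for all $k$. For small $s=2^{-j}$,

$$\liminf_kf_{n_k}(x+sw_k)\ge(1-s)L_1-sM>a.$$

By Lemma 2.1, $(f_n)$ is not radially equi-lsc.

We prove (ii) and (iii) together. Given an oscillation, put

$$D_k=\operatorname{con}\{y_1,\dots,y_k\}\ \text{ in case (ii)},\qquad D_k=\operatorname{cl}\operatorname{con}\{y_j:j\ge1\}\ \text{ in case (iii)},$$

where con denotes the convex hull. These sets are weakly compact, in case (iii) by Krein's theorem.

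*Necessity.* Suppose a marked oscillation violates the condition. Choose a real $c>a$ with $c<L_2$ and, in case (iii), also $c<L_1$. Let $M\ge0$ satisfy $\ell_k(y_k)\ge-M$ for all $k$.

After extraction, we may assume that $(w_k)$ is basic and that $\lim_k\ell_k(y_j)>c$ for all $j$. In case (iii) we may also assume that $\lim_j\ell_k(y_j)>c$ for all $k$. A recursive extraction then gives

$$\ell_k(y_j)>c\quad\text{for }j<k\text{ in case (ii), and for }j\ne k\text{ in case (iii)}.$$

Form the sets $D_k$ from this subsequence. Let $u=\sum_jt_jy_j$ be a finite convex combination of the points that generate $D_k$. Then $u-x=\sum_jt_jw_j$, so $t_k\le\kappa\|u-x\|$ by (1.2). Therefore

$$\ell_k(u)\ge c(1-t_k)-Mt_k\ge c-(c+M)\kappa\|u-x\|.$$

By continuity, the resulting bound holds throughout $D_k$. Thus

$$f_{n_k}+\delta_{D_k}\ge c-(c+M)\kappa\|\cdot-x\|,\qquad(f_{n_k}+\delta_{D_k})(y_k)\to a.$$

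Put $g_n=\delta_{D_k}$ for $n_{k-1}<n\le n_k$. This sequence is decreasing in case (ii) and constant in case (iii), and $(f_n+g_n)$ violates (1.3).

*Sufficiency.* Let $(g_n)$ be decreasing in case (ii) and constant in case (iii), and suppose $(f_n+g_n)$ is not Mosco-compact. By Lemma 1.4 and extraction, there are an oscillation $(n_k,x,w_k)$ of $(f_n)$ of level $a$, a number $b\ge0$, and $r,\eta>0$ such that, for all $k$,

$$g_{n_k}(y_k)\le b+\eta,\qquad f_{n_k}+g_{n_k}\ge a+b+3\eta\ \text{ on }B(x,r).$$

In both cases $g_{n_k}\le b+\eta$ at the points that generate $D_k$, and hence on $D_k$. Put

$$K_k=D_k\cap B(x,r),\qquad K_k'=D_k\cap B(x,r/2).$$

Then $f_{n_k}\ge a+2\eta$ on $K_k$. By Mazur's theorem, $K'_k\neq\emptyset$ for all large $k$, and we consider only those $k$.

Let $c=a+\eta$. Lemma 1.3 gives a minorant $m_k$ of $f_{n_k}$ with $m_k\ge c$ on $K_k$. Let $v_k$ minimize $m_k$ on $K_k'$, and put $\ell_k=(c/m_k(v_k))\,m_k$. This is a minorant with

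$$\ell_k\ge0\text{ on }K_k,\qquad\ell_k\ge c\text{ on }K_k',\qquad\ell_k(v_k)=c.$$

Choose $s\in(0,1)$ with $s\sup_k\|w_k\|\le r/2$. Then $(1-s)v_k+sy_k\in K_k$, which gives $\ell_k(y_k)\ge-c/s$. Pass to a subsequence along which $(\ell_k)$ is a marking, keeping the sets $K'_k$ already defined.

Suppose $L_2<c$. Then $\lim_k\ell_k(y_j)<c$ for all large $j$. By Mazur's theorem, some finite convex combination $v$ of these $y_j$ lies in $B(x,r/2)$. For large $k$ we have both $v\in K_k'$ and $\ell_k(v)<c$, which is impossible. Hence $L_2\ge c>a$. In case (iii) we also have $x\in K'_k$, so $L_1\ge c>a$. In both cases the condition is violated. $\square$

**Corollary 4.2.** *The sequences satisfying the conditions of Theorem 4.1(ii) form the largest additive class of Mosco-compact sequences in $\operatorname{Conv}(X)$ that contains the decreasing ones.*

**Proof.** If $(f_n)$ is decreasing, then $\ell_k(y_j)\le f_{n_j}(y_j)$ for $k\ge j$, so $L_2\le a$. Taking $g_n=0$ shows that members of the class are Mosco-compact. By Theorem 4.1(ii), the class contains every other class of the stated kind. It remains to prove additivity.

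Let $(f_n)$ and $(g_n)$ belong to the class, and take a marked oscillation of $(f_n+g_n)$ of level $a$. After extraction, $f_{n_k}(y_k)\to a'$ and $g_{n_k}(y_k)\to a''$, with $a'+a''=a$. Given $\eta>0$, Lemma 1.3 provides minorants $\ell'_k$ of $f_{n_k}$ and $\ell''_k$ of $g_{n_k}$ with

$$\ell'_k(y_j)+\ell''_k(y_j)\ge\ell_k(y_j)-\eta\quad\text{for }j\le k.\tag{4.1}$$

The numbers $\ell'_k(y_k)$ and $\ell''_k(y_k)$ are bounded above and their sum is bounded below, so each is bounded below. After another extraction both sequences of minorants are markings. Their limits $L_2$ are at most $a'$ and $a''$ respectively. By (4.1), the original marking has $L_2\le a+\eta$, and $\eta$ is arbitrary. $\square$

The next example shows that the class in (iii) can be larger than the union of the other two.

**Example 4.3.** Let $X=\ell^2$ with its usual basis $(e_k)$, and let $f_n$ be the indicator of the hyperplane $\{u:u_1=1/n\}$. Every oscillation has level $0$ and $x_1=0$. The minorants of $f_{n_k}$ are the functions

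$$\ell_k(u)=\alpha_k+\beta_k(u_1-1/n_k),\qquad\alpha_k\le0.$$

If $L_1>0$, then $\beta_k<0$ for large $k$, and so $L_2\le0$. Thus $(f_n)$ belongs to the class in (iii).

Now take $n_k=k$, $x=0$ and $w_k=e_1/k+e_{k+1}$. The marking $1-ku_1$ has $L_1=1$, and the marking $ku_1-1$ has $L_2=+\infty$. Hence $(f_n)$ belongs to neither of the other classes.

The first marking also applies to the indicators of $\{u:u_1\ge1/n\}$, which form a decreasing sequence. Therefore no additive class of Mosco-compact sequences on $\ell^2$ contains both the increasing and the decreasing sequences.

## 5. Mosco compactness of radially equi-lsc. integral functionals

Since (2.1) compares two points of one segment, it can be obtained by integrating a pointwise inequality. Barrier terms are a natural example. Convergence results for logarithmic and power barriers in Hilbert spaces, under Slater's condition, can be found in [3]. Here no qualification condition is assumed.

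A *barrier* is a function $\beta:\mathbb R\to[0,+\infty]$ that equals $+\infty$ on $(-\infty,0]$, is finite, convex and decreasing on $(0,\infty)$, and tends to $+\infty$ at $0$. Let $P_0,P_1,\dots$ be probability measures on a measurable space $\Omega$, all with the same null sets. Let $D:X\to L^1(P_0)$ be bounded and linear, and let $\psi\in L^1(P_0)$. Define

$$J_n(u)=\frac1n\int_\Omega\beta\big(\psi(s)-(Du)(s)\big)\,P_n(ds).\tag{5.1}$$

These functionals are convex, and they are lsc. by Fatou's lemma. The relevant condition on $\beta$ is slow variation at zero in the sense of Karamata:

$$\lim_{t\downarrow0}\frac{\beta(t/2)}{\beta(t)}=1.\tag{5.2}$$

It holds for $\max[-\log t,0]$ and fails for $t^{-q}$ with $q>0$.

**Theorem 5.1.** *(i) If (5.2) holds, then $(J_n)$ is radially equi-lsc. In particular, $(J_n+I_n)$ is Mosco-compact for every weakly equi-lsc. sequence $(I_n)$ in $\operatorname{Conv}(X)$.*

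*(ii) Consider the special case $X=L^2(0,1)$ and $J_n(u)=\frac1n\beta\big(\int_0^1u\big)$. No subsequence of $(J_n)$ is sequentially weakly equi-lsc. or asymptotically compact. The sequence is radially equi-lsc. if and only if (5.2) holds.*

**Proof.** (i) By (5.2) and monotonicity, for every $\eta>0$ there is $C_\eta<\infty$ such that

$$\beta(t/2)\le(1+\eta)\beta(t)+C_\eta\quad\text{for all }t>0.$$

Take an oscillation and put $y_k=x+w_k$. Since $J_{n_k}(y_k)$ is finite, $Dy_k<\psi$ a.e. The set $\{u:Du\le\psi\text{ a.e.}\}$ is closed and convex, so it contains $x$. Hence

$$\psi-D(x+\tfrac12w_k)\ge\tfrac12(\psi-Dy_k)\quad\text{a.e.}$$

It follows that

$$J_{n_k}(x+\tfrac12w_k)\le(1+\eta)J_{n_k}(y_k)+C_\eta/n_k.$$

Letting $k\to\infty$ and then $\eta\to0$ gives (2.1). The second assertion follows from Theorem 2.5.

(ii) This is (5.1) with Lebesgue measure, $\psi=0$, and $Du$ the constant function $-\int_0^1u$. Let $(z_k)$ be an orthonormal sequence of functions of mean zero. For any positive $t_k\to0$, the functions $w_k=t_k+z_k$ are weakly null and have norm at least one.

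Given any $n_1<n_2<\cdots$, let $t_k\to0$ so slowly that $\beta(t_k)/n_k\to0$. Then $(n_k,0,w_k)$ is an oscillation of level $0$, while $J_{n_k}(0)=+\infty$. This proves the first assertion.

If (5.2) fails, there are $\eta>0$ and $t_k\downarrow0$ with $\beta(t_k/2)\ge(1+\eta)\beta(t_k)$. We may assume that the integers $n_k=\lceil\beta(t_k)\rceil$ are positive and strictly increasing. Then $J_{n_k}(w_k)\to1$ and $\liminf_kJ_{n_k}(\frac12w_k)\ge1+\eta$, so (2.1) fails. The converse is (i). $\square$

Our last application exhibits both alternatives of Theorem 3.1. Let $\Omega\subset\mathbb R^d$ be nonempty and open. Let $\sigma$ be a measurable $\mathbb Z^d$-periodic function bounded between two positive constants. On $X=L^2(\Omega)$ define the closed quadratic forms

$$E_n(u)=\int_\Omega\sigma(ns)\,|\nabla u(s)|^2\,ds\quad\text{if }u\in H^1_0(\Omega),\qquad E_n(u)=+\infty\quad\text{otherwise}.$$

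**Proposition 5.2.** *The sequence $(E_n)$ satisfies the conditions of Theorem 2.5 if and only if $\sigma$ is a.e. constant or the embedding $H^1_0(\Omega)\subset L^2(\Omega)$ is compact.*

**Proof.** In the first case the sequence is constant, and in the second it is asymptotically compact. In either case Proposition 2.2(i) applies.

Suppose neither condition holds. There is then a sequence that is bounded in $H^1_0(\Omega)$, weakly null in $L^2(\Omega)$, and bounded away from zero in $L^2(\Omega)$. Hence no subsequence of $(E_n)$ is asymptotically compact.

Let $Q=(0,1)^d$. Since $\sigma$ is not constant, there is a smooth periodic function $\chi$ with $\xi=\int_Q\sigma\nabla\chi\ne0$. Take a nonzero $u\in C_c^\infty(\Omega)$. The function $\zeta=-\xi\cdot\nabla u$ is not identically zero. For $t>0$ put

$$v_n(s)=\frac tn\,\zeta(s)\chi(ns).$$

Then $v_n\to0$ in $L^2(\Omega)$, and $\nabla v_n(s)=t\zeta(s)(\nabla\chi)(ns)+O(1/n)$ uniformly. Rescaled bounded periodic functions converge weakly$^*$ to their means. Therefore $E_n(u)$ has a finite limit, and

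$$E_n(u+v_n)-E_n(u)\longrightarrow\Big(-2t+t^2\int_Q\sigma|\nabla\chi|^2\Big)\int_\Omega\zeta^2.$$

The right side is negative for small $t$. Thus no subsequence of $(E_n)$ is sequentially weakly equi-lsc., and Theorem 3.1 completes the proof. $\square$

**Remark.** On a bounded domain, these energies remain Mosco-compact after any weakly equi-lsc. sequence in $\operatorname{Conv}(X)$ is added. On $\mathbb R^d$, with any nonconstant $\sigma$, Proposition 2.4 produces least-squares penalties for which compactness is lost.
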